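\documentclass{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sharp Limits on Variable Selection for Infectiousness in a Homogeneously Mixing Outbreak with Unobserved Infectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When infectors are unobserved, a large outbreak can reveal covariate effects on infectiousness because the composition of the infectious population changes as the most susceptible individuals are depleted.
We determine how many effects it can reveal.
The setting is a pairwise accelerated failure time model for one homogeneously mixing population of size $n$, followed for a fixed time.
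We assume external infection, exponential contact intervals, bounded covariates and linear predictors, and latent and infectious periods that do not depend on covariates.
Suppose that at most $s$ of $p$ covariates affect infectiousness.
If $\min(p,2s)\ge(1+\delta)\log n/(2\log\log n)$ for a fixed $\delta>0$, then for every covariate design there are two coefficient vectors, with disjoint supports and fixed $\ell_1$ norm, that are asymptotically indistinguishable.
Even if the nonzero effects have a known common size, consistent selection requires $\log\binom ps\le(1+o(1))(\log n)^2/(8\log\log n)$.
With no latent period and infectious periods bounded below, suitable designs attain both constants, the first when $p=n^{o(1)}$.
In the same setting, for a balanced factor with $p$ nonreference levels and well separated susceptibilities, a population of size $(p!)^{2+o(1)}$ is necessary for any method and sufficient for the adaptive LASSO.
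With observed infectors and known nuisance parameters, $n\gg p\log p$ suffices.
\end{abstract}

\section{Introduction}
An effect on susceptibility is visible in the outcome of the person who carries the covariate.
An effect on infectiousness is visible only in the outcomes of other people.
When many people are infectious at once and the source of each infection is unknown, such effects must be recovered from their combined force of infection.
Before collecting a long list of candidate covariates, it is useful to know how many of them this signal can separate.

Pairwise survival analysis provides likelihoods for transmission data with and without observation of who infected whom \cite{kenah2011}, including accelerated failure time (AFT) models with external infection \cite{sharker2024}.
Lee, Schnell, Rempala, and Kenah \cite{lee2026} combined these models with the adaptive LASSO \cite{zou2006}.
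They proved an oracle property for a fixed number of covariates and observed infectors, assuming that information grows in proportion to the number of pairs at risk.
Their household simulations showed little loss from unobserved infectors, and they left the theory for that case open.
The value of knowing the infectors has also been studied by simulation \cite{kenah2016}, and information loss in partially observed epidemics has been studied for a fixed parameter dimension \cite{asad2026}.

The closest earlier result is due to Britton \cite{britton1998}.
He considered a closed population with proportionate mixing and a fixed number of types, observed continuously through a major outbreak.
The infectivities of the types can be estimated at rate $\sqrt n$ when their susceptibilities differ, while his estimators converge at rate $\sqrt{\log n}$ for types with equal susceptibilities.
This might suggest that varied susceptibility is a good substitute for knowing the infectors.
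It leaves open what happens when the number of effects grows, which is the situation that motivates variable selection.

In this paper, we show that varied susceptibility can resolve very few effects.
We study one homogeneously mixing population with external infection, fixed follow-up, and bounded covariates and linear predictors.
For exponential contact intervals, the limits are given by
\begin{equation}
K_n=\frac{\log n}{2\log\log n},
\qquad
H_n=\frac{(\log n)^2}{8\log\log n}=\frac{K_n\log n}{4}.
\label{eq:KH}
\end{equation}
Informally, the outbreak reveals at most $K_n$ real numbers about infectiousness, which together carry at most $H_n$ nats.
These bounds hold for every covariate design and all susceptibility effects within the stated bounds.
For SIR epidemics with infectious periods bounded below, we construct designs that attain both constants.
A weaker form of the first bound holds for Weibull and log-logistic contact intervals with shape greater than one.
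We know of no earlier growing-dimension threshold for this model.

The proofs draw on several existing ideas.
Laplace transforms describe the depletion of heterogeneous susceptibles in deterministic epidemics \cite{novozhilov2008}.
The order $\log n/\log\log n$ is familiar from moment matching in mixture models \cite{wu2020}, and the order of $H_n$ from the metric entropy of entire functions \cite{kolmogorov1959}.
Topological lower bounds for continuous measurements are classical in approximation theory \cite{devore1989}.
Our main step is a bound on the divergence between the laws of two entire stochastic epidemics in terms of moments.
A theorem of van Kampen--Flores type \cite{bfz2014} then matches these moments for an arbitrary nonlinear design.

Section~\ref{sec:data} describes the epidemic and the data.
Section~\ref{sec:methods} defines the regression model and states the general results, and Section~\ref{sec:factor} treats a categorical covariate.
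All proofs are in the Appendix.

\section{Infectious Disease Data}
\label{sec:data}

\subsection{Stochastic S(E)IR model}
Individuals $1,\ldots,n$ are all susceptible at time $0$.
Individual $i$ is infected at time $t_i$ and is infectious during $(t_i+\varepsilon_i,\,t_i+\varepsilon_i+\iota_i]$.
The pairs $(\varepsilon_i,\iota_i)$ of latent and infectious periods are independent and identically distributed, and their law does not depend on covariates or parameters.

Every ordered pair $(i,j)$ with $i\ne j$ has a contact interval $\tau_{ij}$.
If $\tau_{ij}\le\iota_i$, then $i$ makes infectious contact with $j$ at time $t_i+\varepsilon_i+\tau_{ij}$.
An external source contacts $j$ at time $\tau_{0j}$, and $j$ is infected by the first contact received.
Contact intervals are independent of each other and of the periods.

The lower bounds allow any law for the periods.
The positive results assume that, for a constant $\iota_0>0$,
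\begin{equation}
\varepsilon_i=0
\quad\text{and}\quad
\iota_i\ge\iota_0
\qquad\text{almost surely}.
\label{eq:sir}
\end{equation}
The periods used in the simulations and application of \cite{lee2026} are of this form.

\subsection{Observation}
Follow-up ends at a fixed time $T>0$.
We observe the covariates and the exact times of all infections, onsets of infectiousness, and removals in $[0,T]$.
Who infected whom is not observed, except in Theorem~\ref{thm:factor}(c).

\section{Methods}
\label{sec:methods}

\subsection{Contact intervals and rate parameters}
A \emph{design} is a list of nonrandom covariate vectors $X_1,\ldots,X_n\in[-1,1]^p$.
Let $\beta\in\mathbb R^p$ contain the effects on infectiousness and $\alpha\in\mathbb R^p$ those on susceptibility.
The external contact interval of $j$ is exponential with rate $\mu\exp(\alpha^\top X_j)$.
Internal contact intervals have a fixed shape $\gamma\ge1$ and rate parameters
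\begin{equation}
\lambda_{ij}=(\rho/n)^{1/\gamma}\exp\bigl(\beta^\top X_i+\alpha^\top X_j\bigr).
\label{eq:rate}
\end{equation}
Their hazard is $\gamma\lambda_{ij}^\gamma\tau^{\gamma-1}$ in the Weibull model and $\gamma\lambda_{ij}^\gamma\tau^{\gamma-1}/\{1+(\lambda_{ij}\tau)^\gamma\}$ in the log-logistic model.
The exponential model is the Weibull model with $\gamma=1$.
This is the pairwise AFT model of \cite{sharker2024,lee2026} with the usual mass-action scaling of the baseline rate.

Fix a constant $B\ge2$.
The integers $1\le s\le p$ may depend on $n$.
We assume that $\beta$ and the nuisance parameter $\psi=(\alpha,\mu,\rho)$ belong to
\begin{align*}
\mathcal B_s&=\bigl\{\beta:\ |\supp\beta|\le s,\ \max_i|\beta^\top X_i|\le B\bigr\},\\
\Psi&=\bigl\{\psi:\ \max_i|\alpha^\top X_i|\le B,\ |\log\mu|\le B,\ |\log\rho|\le B\bigr\}.
\end{align*}
For a given design and $\psi$, let $P_\beta$ be the law of the data.

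\subsection{Pairwise AFT likelihood and adaptive LASSO estimation}
Write $\theta=(\beta,\psi)$, with true value $\theta^*$.
Let $N_j(t)=\ind\{t_j\le t\}$ and $Y_j(t)=\ind\{t\le t_j\}$.
Let $h_j(t;\theta)$ be the sum of the hazards of contact with $j$ from the external source and from everyone infectious at time $t$.
The log likelihood is
\[
\ell(\theta)=\sum_{j=1}^n\left\{\int_0^T\log h_j(t;\theta)\dif N_j(t)-\int_0^T Y_j(t)h_j(t;\theta)\dif t\right\}.
\]
Let $\Theta$ be the set $\mathcal B_s\times\Psi$ with $B$ replaced by $2B$.
The initial estimator $\widetilde\theta$ is any maximizer of $\ell$ over $\Theta$.
The adaptive LASSO estimator $\widehat\theta$ is any maximizer over $\Theta$ of
\begin{equation}
\ell(\theta)-\lambda\sum_{k=1}^p|\widetilde\beta_k|^{-\eta}|\beta_k|,
\label{eq:alasso}
\end{equation}
where coordinates with $\widetilde\beta_k=0$ are fixed at zero and omitted from the sum.
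Neither estimator uses the true value of $\psi$.

A \emph{selection rule} returns a set $\widehat S\subseteq\{1,\ldots,p\}$.
We say that it \emph{succeeds at $\beta$} if
\begin{equation}
\{k:|\beta_k|\ge B/s\}\subseteq\widehat S\subseteq\supp\beta.
\label{eq:success}
\end{equation}
Thus it must exclude all null effects, but it may miss small ones.
A rule is \emph{reliable} if its probability of success tends to one uniformly over $\mathcal B_s$.

\subsection{Asymptotic properties}
Limits are taken as $n\to\infty$, and $\TV$ denotes total variation distance.
Put $K_{n,1}=K_n$, and put $K_{n,\gamma}=\log n/(2\log\log\log n)$ for $\gamma>1$.

\begin{theorem}
\label{thm:lower}
Suppose that:
\begin{enumerate}[(i)]
\item The internal contact intervals are Weibull or log-logistic with shape $\gamma\ge1$.
\item For a fixed $\delta>0$ and a fixed prime power $q\ge2$,
\[
p\ge(1+\delta)(q-1)K_{n,\gamma},
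\qquad
s\ge(1+\delta)(1-1/q)K_{n,\gamma}.
\]
\end{enumerate}
Then, for all large $n$, every design, and every $\psi\in\Psi$, there are $\beta^1,\ldots,\beta^q\in\mathcal B_s$ with pairwise disjoint supports, nonnegative entries, and $\|\beta^a\|_1=B$, such that
\[
\max_{a,b}\TV(P_{\beta^a},P_{\beta^b})=o(1)
\]
uniformly in the design and $\psi$.
Every selection rule, even one that knows $\psi$, succeeds with probability at most $1/q+o(1)$ at one of these vectors.
\end{theorem}

For $q=2$, condition (ii) reads $\min(p,2s)\ge(1+\delta)K_{n,\gamma}$.
Beyond this point the data cannot decide between two models that share no infectiousness covariate, and no estimator of $\beta$ is uniformly consistent in $\ell_1$.
If $s\ge(1+\delta)K_{n,\gamma}$ and $p/K_{n,\gamma}\to\infty$, then $q$ can be arbitrarily large, so the worst-case probability of success tends to zero.

\begin{theorem}
\label{thm:upper}
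Suppose that:
\begin{enumerate}[(i)]
\item The internal contact intervals are exponential, \eqref{eq:sir} holds, and $\alpha^*=(1,0,\ldots,0)^\top$.
\item For a fixed $\delta\in(0,1)$,
\[
\min(p,2s)\le(1-\delta)K_n,
\qquad
s\log p\le\delta^2H_n/10.
\]
\item In \eqref{eq:alasso}, $\lambda=1$ and $\eta>10/\delta$ is fixed.
\end{enumerate}
Let $b_n=n^{-o(1)}$ be a positive sequence.
Then there are designs for which the following hold with probability tending to one, uniformly over $\beta^*\in\mathcal B_s$ and $\mu^*,\rho^*\in[e^{-B},e^B]$.
\begin{enumerate}[(a)]
\item $\|\widetilde\beta-\beta^*\|_1\le n^{-\delta/10}$, so the rule $\{k:|\widetilde\beta_k|\ge B/(2s)\}$ succeeds.
\item If every nonzero entry of $\beta^*$ has absolute value at least $b_n$, then $\supp\widehat\beta=\supp\beta^*$ and $\|\widehat\beta-\beta^*\|_1\le n^{-\delta/10}$.
\end{enumerate}
\end{theorem}

When $p=n^{o(1)}$, the second inequality in (ii) follows from the first for large $n$.
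In the exponential model under \eqref{eq:sir}, the exact threshold for reliable selection with the best design is then $\min(p,2s)\sim K_n$.

The vectors in Theorem~\ref{thm:lower} may have some very small nonzero entries.
The next result gives the limit that remains when all nonzero effects have the same known size.

\begin{theorem}
\label{thm:capacity}
Suppose that:
\begin{enumerate}[(i)]
\item The internal contact intervals are exponential, $\psi\in\Psi$ is known, and $s\le p/2$.
\item The set $S$ is uniform among the $s$-element subsets of $\{1,\ldots,p\}$, and $\beta_k=(B/s)\ind\{k\in S\}$.
\end{enumerate}
Then the following hold.
\begin{enumerate}[(a)]
\item Uniformly over designs, $\psi$, and selection rules,
\[
\Pr(\widehat S=S)\le\frac{(1+o(1))H_n}{\log\binom ps}.
\]
\item If \eqref{eq:sir} holds, $\alpha=(1,0,\ldots,0)^\top$, and $\log\binom ps\le(1-\delta)H_n$ for a fixed $\delta>0$, then there are designs for which the maximum likelihood choice of $S$ is correct with probability tending to one.
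\end{enumerate}
\end{theorem}

The three theorems also determine the order of the selectable sparsity when $p$ is large.
Under condition (i) of Theorem~\ref{thm:upper}, if $p\ge\log n$ and $\log p=o(H_n)$, the largest $s$ for which some design admits a reliable rule has order
\[
\min\left\{K_n,\frac{H_n}{\log p}\right\}\asymp\frac{(\log n)^2}{\log(np)\,\log\log n}.
\]
Indeed, Theorem~\ref{thm:upper} with $\delta=1/2$ attains this order.
Theorem~\ref{thm:lower} excludes $s\ge K_n$, and Theorem~\ref{thm:capacity}(a) excludes $3H_n/\log p\le s<K_n$.

\section{A Categorical Covariate}
\label{sec:factor}
The threshold $K_n$ already appears for an ordinary factor, such as age group, with effects bounded away from zero.
Divide the population into levels $0,\ldots,p$ whose sizes differ by at most one.
Let $X_i=0$ at level $0$, and let $X_i$ be the $l$th unit vector at level $l\ge1$.
Take $s=p$, and let $\mathcal F$ be the set of vectors $\beta$ whose entries are zero or have absolute value in $[\log2,B]$.

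The relative susceptibilities of the levels are $u_0=1$ and $u_l=e^{\alpha_l}$.
We call numbers $u_0,\ldots,u_J$ \emph{well separated} if, for a constant $M$ that does not depend on $n$,
\begin{equation}
\prod_{l'\ne l}|u_l-u_{l'}|\ge e^{-MJ},
\qquad l=0,\ldots,J.
\label{eq:sep}
\end{equation}
Equally spaced values $u_l=1+l/J$ qualify, since the product is $l!(J-l)!/J^J\ge(2e)^{-J}$.

\begin{theorem}
\label{thm:factor}
Suppose that:
\begin{enumerate}[(i)]
\item The internal contact intervals are exponential, \eqref{eq:sir} holds, and $\psi\in\Psi$.
\item The design is the factor above with $p<n$, and $\delta\in(0,1)$ is fixed.
\end{enumerate}
Then the following hold.
\begin{enumerate}[(a)]
\item If $p\ge(1+\delta)K_n$, there are $\beta,\beta'\in\mathcal F$ with different supports and $\TV(P_\beta,P_{\beta'})\to0$.
\item If $p\le(1-\delta)K_n$ and the susceptibilities are well separated, the adaptive LASSO with $\lambda=1$ and fixed $\eta>10/\delta$ recovers $\supp\beta$ with probability tending to one, uniformly over $\mathcal F$.
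\item If who infected whom is observed, $\psi$ is known, and $p\log p=o(n)$, some rule recovers $\supp\beta$ with probability tending to one, uniformly over $\mathcal F$.
\end{enumerate}
\end{theorem}

As $p\to\infty$, the relation $p\sim K_n$ is equivalent to $n=(p!)^{2+o(1)}$.
Part (a) applies even when $\psi$ is known, so the only difference in the data between (a) and (c) is the observation of infectors.
Losing that observation raises the required population size from nearly linear to factorial in $p$.

\section{Discussion}
Under \eqref{eq:sir}, the outbreaks studied here have order $n$ infections and order $n^2$ pairs at risk.
Yet the number of infectiousness effects that can be reliably selected from them is $o(\log n)$.
Any extension of the theory in \cite{lee2026} to unobserved infectors and more covariates than this must therefore use structure that our model lacks, such as replication over many households.
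Our results do not conflict with the fixed-dimensional theorems or the household simulations in that paper.

The results have several limitations.
They use homogeneous mixing, fixed follow-up, an external hazard bounded away from zero, and periods that do not depend on covariates.
The constants are shown to be sharp only for exponential contact intervals under \eqref{eq:sir}.
The estimators are global maximizers, and we make no claim about the cost of computing them.
Finally, lower-order terms depend on $B$ and $T$ and may dominate at realistic population sizes, so $K_n$ should not be used as a numerical rule for study design.

\appendix
\section*{Appendix}
Throughout, $n$ is large.
The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on the fixed quantities $B,T,\gamma,\delta,q,\iota_0,M$.

\subsection*{Reduction to moments}
Consider the Weibull model, and define
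\[
u_j=e^{\alpha^\top X_j},
\qquad
w_i(\beta)=e^{\gamma\beta^\top X_i},
\qquad
g_i(a)=\gamma(a-\varepsilon_i)^{\gamma-1}\ind\{\varepsilon_i<a\le\varepsilon_i+\iota_i\}.
\]
The hazard of a susceptible individual $j$ is
\begin{equation}
h_j(t)=\mu u_j+u_j^\gamma F_\beta(t),
\qquad
F_\beta(t)=\frac\rho n\sum_{i=1}^nw_i(\beta)g_i(t-t_i).
\label{eq:haz}
\end{equation}
On $[0,T]$ we have $c\le h_j\le C$, and $Z(t)=\int_0^tF_\beta$ is at most a constant $z_1$.
We use Sellke's construction \cite{sellke1983}.
Take independent standard exponential variables $Q_1,\ldots,Q_n$, independent of the periods, and infect $j$ when its cumulative hazard reaches $Q_j$.
The resulting data have law $P_\beta$, and
\begin{equation}
t_j\le t\iff Q_j\le\mu u_jt+u_j^\gamma Z(t).
\label{eq:sellke}
\end{equation}

For a sufficiently large constant $C_0$, put
\[
(y_i,\ a_k)=
\begin{cases}
\bigl(e^{-B}u_i,\ C_0^k/k!\bigr), & \gamma=1,\\[2pt]
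\bigl(B^{-1}\log u_i,\ C_0\{C_0/\log(k+2)\}^k\bigr), & \gamma>1.
\end{cases}
\]
Define the moments $M_k(\beta)=n^{-1}\sum_iw_i(\beta)y_i^k$ for $k\ge0$.
Since $|y_i|\le1$, we have $|M_k(\beta)|\le e^{\gamma B}$.
As $d\to\infty$, the tail $\sum_{k\ge d}a_k$ is $\exp\{-(1+o(1))d\log d\}$ if $\gamma=1$ and $\exp\{-(1+o(1))d\log\log d\}$ if $\gamma>1$.
Hence, for every fixed $\delta'>0$,
\begin{equation}
d\ge(1+\delta')K_{n,\gamma}
\quad\Longrightarrow\quad
\sum_{k\ge d}a_k=o(n^{-1/2}).
\label{eq:tail}
\end{equation}

\begin{lemma}
\label{lem:kl}
In the Weibull model, let $\psi\in\Psi$, $\beta,\beta'\in\mathcal B_p$, and $v_i=w_i(\beta)-w_i(\beta')$.
Then the Kullback--Leibler divergence satisfies
\[
\KL(P_\beta,P_{\beta'})\le\frac Cn\sum_{i=1}^nv_i^2+Cn\Bigl\{\sum_{k\ge0}a_k|M_k(\beta)-M_k(\beta')|\Bigr\}^2.
\]
Moreover, the Weibull and log-logistic laws with the same parameters are within $Cn^{-1/2}$ in total variation.
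\end{lemma}

\begin{proof}
Revealing all periods at time $0$ can only increase the divergence.
For two systems of hazards $h_j,h_j'\in[c,C]$, the counting-process likelihood and the inequality $x\log(x/x')-x+x'\le(x-x')^2/x'$ then give
\begin{equation}
\KL\le C\,\E\sum_j\int_0^TY_j(h_j-h_j')^2\dif t.
\label{eq:klhaz}
\end{equation}
Both hazards are evaluated on the same path, drawn from the first law.
Because $(\lambda_{ij}T)^\gamma\le C/n$, the Weibull and log-logistic total hazards differ by at most $C/n$.
The last assertion follows from \eqref{eq:klhaz} and Pinsker's inequality.

Write $\Delta=\sum_ka_k|M_k(\beta)-M_k(\beta')|$.
By \eqref{eq:haz} and \eqref{eq:klhaz}, it remains to show that, for every $t\le T$,
\begin{equation}
\E\Bigl\{\sum_iv_ig_i(t-t_i)\Bigr\}^2\le C\|v\|_2^2+Cn^2\Delta^2.
\label{eq:goal}
\end{equation}

\noindent\textit{(i) Random periods.}
Let $\bar g(a)=\E g_1(a)$ and $\xi_i=v_i(g_i-\bar g)(t-t_i)$.
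The epidemic up to time $t_j$ does not involve $(\varepsilon_j,\iota_j)$.
Thus, for $i\ne j$, both $t_j$ and $\xi_i\ind\{t_i<t_j\}$ are functions of $Q_1,\ldots,Q_n$ and the periods of individuals other than $j$.
Integrating over $(\varepsilon_j,\iota_j)$ gives $\E[\xi_i\xi_j\ind\{t_i<t_j\}]=0$.
Simultaneous infections have probability zero, so the $\xi_i$ are orthogonal and
\begin{equation}
\E\Bigl(\sum_i\xi_i\Bigr)^2\le C\|v\|_2^2.
\label{eq:periods}
\end{equation}

\noindent\textit{(ii) Weighted infection counts.}
Fix $t'\le T$, and let
\[
W(z)=\sum_iv_i\ind\{Q_i\le\mu u_it'+u_i^\gamma z\}.
\]
By symmetrization, $\E\sup_z|W(z)-\E W(z)|^2$ is at most four times the expected squared supremum of this sum with independent random signs attached to its terms.
Condition on the $Q_i$ and sort the values $(Q_i-\mu u_it')/u_i^\gamma$.
The signed sums are then partial sums of independent centered variables, so Doob's inequality gives
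\[
\E\sup_z|W(z)-\E W(z)|^2\le16\|v\|_2^2.
\]

For nonrandom $z\in[0,z_1]$ we have $\E W(z)=\sum_iv_i\phi(y_i)$, where
\[
\phi(y)=
\begin{cases}
1-\exp\{-(\mu t'+z)e^By\}, & \gamma=1,\\
1-\exp\{-\mu t'e^{By}-ze^{\gamma By}\}, & \gamma>1.
\end{cases}
\]
The function $\phi$ is entire, and its $k$th Taylor coefficient at zero has absolute value at most $a_k$.
For $\gamma=1$ this is immediate.
For $\gamma>1$ it is Cauchy's estimate on the circle $|y|=\log(k+2)/(\gamma B)$, where $|\phi|\le1+e^{C(k+2)}$.
Therefore $|\E W(z)|\le n\Delta$.

Both bounds are uniform in $z$, so we may evaluate $W$ at the random point $Z(t')$.
By \eqref{eq:sellke},
\begin{equation}
\E\Bigl\{\sum_iv_iN_i(t')\Bigr\}^2\le32\|v\|_2^2+2n^2\Delta^2.
\label{eq:counts}
\end{equation}

\noindent\textit{(iii) The mean profile.}
The function $\bar g$ is left-continuous, vanishes on $(-\infty,0]$, and has variation at most $2\gamma T^{\gamma-1}$ on $[0,T]$.
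Hence $\bar g(a)=\nu([0,a))$ for $0\le a\le T$, where $\nu$ is a signed measure with total variation at most $C$.
It follows that
\[
\sum_iv_i\bar g(t-t_i)=\int_{[0,t)}\sum_iv_i\ind\{t_i<t-b\}\,\nu(\mathrm db).
\]
For each fixed $b$, the inner sum equals $\sum_iv_iN_i(t-b)$ almost surely.
Minkowski's inequality, \eqref{eq:counts}, and \eqref{eq:periods} now give \eqref{eq:goal}.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:lower}}
We use the following form of the generalized van Kampen--Flores theorem of Sarkaria and Volovikov \cite[Theorem 6.3]{bfz2014}.
Let $q\ge2$ be a prime power and $D\ge1$.
For every continuous map from a simplex of dimension $(q-1)(D+2)$ to $\mathbb R^D$, there are $q$ pairwise disjoint faces, each of dimension at most $\lceil(q-1)D/q\rceil$, whose images have a common point.

\begin{proof}
By the last assertion of Lemma~\ref{lem:kl}, it suffices to treat the Weibull model.
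Put
\[
d=\lceil(1+\delta/3)K_{n,\gamma}\rceil,
\qquad
r=\lceil\delta K_{n,\gamma}/3\rceil,
\qquad
D=d+r,
\]
and $p'=(q-1)(D+2)+1$.
By (ii), $p'\le p$ and $\lceil(q-1)D/q\rceil+1\le s$.
We use only the first $p'$ covariates for infectiousness, and write $X_i'$ for this part of $X_i$.

We first approximate the Gram matrix using a few individuals, as in Maurey's empirical method.
Sample $i_1,\ldots,i_r$ uniformly with replacement.
By Hoeffding's inequality, with probability at least $1/2$ every entry of
\[
\frac1n\sum_{i=1}^nX_i'X_i'^\top-\frac1r\sum_{l=1}^rX_{i_l}'X_{i_l}'^\top
\]
has absolute value at most $\zeta=\{2\log(4p'^2)/r\}^{1/2}$.
Fix such a sample, and note that $\zeta\to0$.

On the simplex $\{\beta\in[0,\infty)^{p'}:\|\beta\|_1=B\}$, consider the continuous map
\[
\beta\mapsto\bigl(M_0(\beta),\ldots,M_{d-1}(\beta),\ \beta^\top X_{i_1}',\ldots,\beta^\top X_{i_r}'\bigr)\in\mathbb R^D.
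\]
The cited theorem gives $\beta^1,\ldots,\beta^q$ with the same image and pairwise disjoint supports of size at most $s$.
These vectors lie in $\mathcal B_s$ because $\|X_i\|_\infty\le1$.
The difference of any two of them is orthogonal to every sampled $X_{i_l}'$, so
\[
\frac1n\sum_i\{w_i(\beta^a)-w_i(\beta^b)\}^2
\le\frac Cn\sum_i\{(\beta^a-\beta^b)^\top X_i'\}^2
\le C\zeta\|\beta^a-\beta^b\|_1^2\to0.
\]
Their first $d$ moments agree, so the second term in Lemma~\ref{lem:kl} tends to zero by \eqref{eq:tail}.
Pinsker's inequality gives the bound on total variation.

Each $\beta^a$ has an entry of size at least $B/s$.
Success at $\beta^a$ therefore requires $\widehat S$ to be a nonempty subset of $\supp\beta^a$.
These $q$ events are disjoint, so one of them, say the $a$th, has $P_{\beta^1}$-probability at most $1/q$.
Its $P_{\beta^a}$-probability is at most $1/q+o(1)$.
\end{proof}

\subsection*{Stratified designs}
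In this subsection the contact intervals are exponential, \eqref{eq:sir} holds, and $\theta^*\in\mathcal B_s\times\Psi$.
The population consists of strata $0,\ldots,J$, with $1\le J\le K_n$, whose sizes $n_l$ differ by at most one.
Everyone in stratum $l$ has covariate vector $x_l$, and $x_0=0$.
We now write $u_l=\exp(\alpha^{*\top}x_l)$ for the true susceptibility of stratum $l$.

Put $T_0=\min(T,\iota_0)$ and $z_0=e^{-B}T_0$, and let $\|\cdot\|$ be the norm of $L^2[0,z_0]$.
For $\theta\in\Theta$, define
\begin{equation}
f_\theta(z)=\mu-\mu^*+\sum_{l=0}^Jd_l(1-e^{-u_lz}),
\qquad
d_l=\frac{n_l}n\bigl(\rho e^{\beta^\top x_l}-\rho^*e^{\beta^{*\top}x_l}\bigr).
\label{eq:f}
\end{equation}

\begin{lemma}
\label{lem:lik}
With probability at least $1-2/n$, every $\theta\in\Theta$ satisfies
\[
\ell(\theta)-\ell(\theta^*)\le-\frac{cn}J\|f_\theta\|^2+CJ\log n.
\]
\end{lemma}

\begin{proof}
We begin with a standard Hellinger argument; see \cite{geer1995}.
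Write $h_j=h_j(\cdot\,;\theta)$ and $h_j^*=h_j(\cdot\,;\theta^*)$, and let
\[
\mathcal D(\theta)=\sum_j\int_0^TY_j\Bigl(\sqrt{h_j}-\sqrt{h_j^*}\Bigr)^2\dif t.
\]
The variable $\exp[\{\ell(\theta)-\ell(\theta^*)+\mathcal D(\theta)\}/2]$ is the likelihood ratio of the hazards $(h_jh_j^*)^{1/2}$ to the hazards $h_j^*$.
Its expectation is at most one.

The hazards depend on $\theta$ only through
\[
\bigl(\log\mu,\ \log\rho,\ (\alpha^\top x_l)_{l=1}^J,\ (\beta^\top x_l)_{l=1}^J\bigr)\in[-2B,2B]^{2J+2}.
\]
Every point of this cube defines hazards in $[c,C]$.
Both $\ell$ and $\mathcal D$ are $Cn$-Lipschitz on the cube in the maximum norm.
Apply Markov's inequality on a grid of mesh $1/n$, which has at most $(Cn)^{2J+2}$ points.
With probability at least $1-1/n$,
\begin{equation}
\ell(\theta)-\ell(\theta^*)\le-\mathcal D(\theta)+CJ\log n
\qquad\text{for all }\theta\in\Theta.
\label{eq:hell}
\end{equation}

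By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart1990}, with probability at least $1-2(J+1)/n^2$,
\[
\bigl|\#\{j\text{ in stratum }l:Q_j\le u_lz\}-n_l(1-e^{-u_lz})\bigr|\le\sqrt{n\log n}
\]
for all $l$ and all $z\ge0$.
Work on this event.
Let $\Lambda(t)=\mu^*t+Z(t)$, so that $e^{-B}\le\Lambda'\le C$ almost everywhere.
By \eqref{eq:sellke}, stratum $0$ has at least $cn/J$ susceptibles throughout follow-up.
Nobody is removed before $T_0$, so for these individuals and almost every $t\le T_0$,
\[
\bigl|h_j(t)-h_j^*(t)-f_\theta(\Lambda(t))\bigr|\le CJ\sqrt{(\log n)/n}.
\]
Keep only their contributions to $\mathcal D$, and use $(x+x')^2\ge x^2/2-x'^2$.
This gives
\[
\mathcal D(\theta)\ge\frac{cn}J\int_0^{T_0}f_\theta(\Lambda(t))^2\dif t-CJ\log n.
\]
Since $\Lambda(T_0)\ge z_0$ and $\Lambda'\le C$, the integral is at least $c\|f_\theta\|^2$.
Substitution in \eqref{eq:hell} proves the lemma.
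\end{proof}

\begin{lemma}
\label{lem:exp}
Suppose that \eqref{eq:sep} holds.
Then every function $f_\theta$ in \eqref{eq:f} satisfies
\[
\max_l|d_l|\le J^Je^{CJ}\|f_\theta\|.
\]
The Gram matrix $G_1$ of the functions $1-e^{-u_lz}$, $l=1,\ldots,J$, in $L^2[0,z_0]$ satisfies $\det G_1\ge J^{-J^2}e^{-CJ^2}$.
\end{lemma}

\begin{proof}
Set $u_{-1}=0$ and write $f_\theta(z)=\sum_{l=-1}^Jb_le^{-u_lz}$, so that $b_l=-d_l$ for $l\ge0$.
Let $\sigma=z_0/(J+2)$ and $\omega_l=e^{-u_l\sigma}$.
Since $|\omega_l-\omega_{l'}|\ge c|u_l-u_{l'}|/J$, and $u_l\ge e^{-B}$ for $l\ge0$, condition \eqref{eq:sep} gives
\begin{equation}
\prod_{l'\ne l}|\omega_l-\omega_{l'}|\ge J^{-J}e^{-CJ},
\qquad l=-1,\ldots,J.
\label{eq:nodes}
\end{equation}
Let $V$ be the Vandermonde matrix with entries $V_{kl}=\omega_l^k$ for $0\le k\le J+1$ and $-1\le l\le J$.
Let $E_x=\operatorname{diag}(e^{-u_lx})$.
Then $(VE_xb)_k=f_\theta(x+k\sigma)$, so
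\[
\|f_\theta\|^2=\int_0^\sigma\|VE_xb\|_2^2\dif x.
\]

As in \cite{gautschi1962}, row $l$ of $V^{-1}$ lists the coefficients of the Lagrange polynomial $\prod_{l'\ne l}(\omega-\omega_{l'})/(\omega_l-\omega_{l'})$.
By \eqref{eq:nodes}, its $\ell_1$ norm is at most $2^{J+1}J^Je^{CJ}$.
Hence $\|b\|_\infty\le J^Je^{CJ}\|VE_xb\|_2$ for every $x\in[0,\sigma]$.
Squaring and integrating proves the first claim.

The Gram matrix of the $J+2$ functions $e^{-u_lz}$ is $G=\int_0^\sigma E_xV^\top VE_x\dif x$.
Concavity of $\log\det$ gives $\det G\ge c\,\sigma^{J+2}(\det V)^2$.
The product of the left sides of \eqref{eq:nodes} is $(\det V)^2$, so $\det G\ge J^{-J^2}e^{-CJ^2}$.
Changing the basis to $1,1-e^{-u_0z},\ldots,1-e^{-u_Jz}$ preserves the Gram determinant.
The first two functions in this basis have squared norm at most $z_0$, so Fischer's inequality gives $\det G\le z_0^2\det G_1$.
\end{proof}

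\begin{lemma}
\label{lem:est}
Let $\delta\in(0,1)$, $\lambda=1$, and $\eta>10/\delta$ be fixed.
Suppose that $J\le(1-\delta/2)K_n$, that \eqref{eq:sep} holds, and that
\begin{equation}
\max_l|v^\top x_l|\ge n^{-\delta/8}\|v\|_1
\qquad\text{whenever }|\supp v|\le2s.
\label{eq:rip}
\end{equation}
Then conclusions (a) and (b) of Theorem~\ref{thm:upper} hold with probability at least $1-2/n$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:rip} forces $s\le\min(p,2s)\le J$ and confines $\beta$ to a compact set.
The likelihood depends on $\alpha$ only through $(\alpha^\top x_l)_l$, which also ranges over a compact set.
Thus both maximizers exist.
Work on the event of Lemma~\ref{lem:lik}.

\noindent\textit{(i) The initial estimator.}
By \eqref{eq:f}, we have $|\log(\rho/\rho^*)+(\beta-\beta^*)^\top x_l|\le CJ|d_l|$ for every $l$.
Since $x_0=0$, it follows that $\max_l|(\beta-\beta^*)^\top x_l|\le CJ\max_l|d_l|$.
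Also $J^{2J}\le n^{1-\delta/2}$ and $e^{CJ}=n^{o(1)}$.
Combining these facts with \eqref{eq:rip} and Lemmas~\ref{lem:lik} and~\ref{lem:exp} gives
\begin{equation}
\ell(\theta)-\ell(\theta^*)\le-n^{\delta/4-o(1)}\|\beta-\beta^*\|_1^2+C(\log n)^2
\qquad\text{for all }\theta\in\Theta.
\label{eq:curv}
\end{equation}
As $\ell(\widetilde\theta)\ge\ell(\theta^*)$, we obtain $\|\widetilde\beta-\beta^*\|_1\le n^{-\delta/8+o(1)}\le n^{-\delta/10}$.
This is less than $B/(2s)$, which proves (a).

\noindent\textit{(ii) No false negatives.}
Under the condition in (b), $|\widetilde\beta_k|\ge|\beta_k^*|/2$ for every $k\in\supp\beta^*$.
The penalty at $\beta^*$ is therefore at most $2^\eta sb_n^{1-\eta}=n^{o(1)}$.
Hence $\ell(\widehat\theta)\ge\ell(\theta^*)-n^{o(1)}$, and \eqref{eq:curv} gives $\|\widehat\beta-\beta^*\|_1\le n^{-\delta/10}<b_n$.

\noindent\textit{(iii) No false positives.}
Let $e=\sum_{k\notin\supp\beta^*}|\widehat\beta_k|$, and set these coordinates of $\widehat\beta$ to zero.
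The new vector is within $n^{-\delta/10}$ of $\beta^*$ in $\ell_1$, so the new parameter belongs to $\Theta$.
The log likelihood falls by at most $Cne$.
By part (i), the penalty falls by at least $n^{\eta\delta/10}e$.
Since $\eta\delta/10>1$, maximality of $\widehat\theta$ forces $e=0$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Take $J=\lfloor(1-\delta/2)K_n\rfloor$, and draw $x_1,\ldots,x_J$ independently and uniformly from $[-1,1]^p$.
By Lemma~\ref{lem:est}, it suffices to show that \eqref{eq:sep} and \eqref{eq:rip} hold with probability tending to one.

\noindent\textit{(i) Separation.}
The variables $u_l=e^{x_{l1}}$, $l\ge1$, are independent with a common bounded density.
Hence $\sup_y\E|u_l-y|^{-1/2}\le C$.
Conditioning on $u_l$ shows that $\E\prod_{l'\ne l}|u_l-u_{l'}|^{-1/2}\le C^J$ for every $l=0,\ldots,J$.
By Markov's inequality, \eqref{eq:sep} fails with probability at most $(J+1)(Ce^{-M/2})^J$.
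For a large constant $M$, this tends to zero whenever $J\to\infty$.

\noindent\textit{(ii) Sparse directions.}
Put $r=\min(p,2s)$ and $\kappa=n^{-\delta/8}$.
For each set of $r$ coordinates, take a $\kappa$-net of the unit $\ell_1$ sphere with at most $(3/\kappa)^r$ points.
If \eqref{eq:rip} fails, some net point $v$ has $\max_l|v^\top x_l|<2\kappa$.
Every net point has an entry of absolute value at least $1/r$, so $v^\top x_l$ has density at most $r/2$.
The probability of failure is therefore at most $p^r(3/\kappa)^r(2\kappa r)^J$.
Since $J-r\ge\delta K_n/2-1$, its logarithm is at most
\[
r\log(3p)+J\log(2r)-\frac\delta8(J-r)\log n
\le\Bigl(\frac{\delta^2}5-\frac{\delta^2}4+o(1)\Bigr)H_n\to-\infty.
\qedhere
\]
\end{proof}

\subsection*{Counting supports}
\subsubsection*{Proof of Theorem~\ref{thm:capacity}}
\begin{proof}
Write $\beta_S$ for the coefficient vector with support $S$.

\noindent\textit{(a) The bound for all designs.}
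Let $d=\lceil2K_n\rceil$.
For each $k<d$, divide the range $[0,e^B]$ of $M_k$ into at most $1+e^Bd\sqrt n\,a_k$ intervals of length at most $(d\sqrt n\,a_k)^{-1}$.
Put two supports in the same cell if their first $d$ moments lie in the same intervals.
By Lemma~\ref{lem:kl} and \eqref{eq:tail}, the divergence between the laws for any two supports in one cell is at most $C$.

The inequality $e^{K_n}\ge K_n^k/k!$ gives $\log k!\ge k\log K_n-K_n$.
Thus the logarithm of the number of cells is at most
\begin{align*}
\sum_{k<d}\Bigl\{\bigl(\tfrac12\log n-k\log K_n\bigr)_++CK_n\Bigr\}
&\le\frac{(\log n)^2}{8\log K_n}+\frac12\log n+CK_n^2\\
&=(1+o(1))H_n.
\end{align*}
The mutual information between $S$ and the data is at most the entropy of the cell of $S$ plus the conditional mutual information given that cell.
By convexity of the divergence, the second term is at most $C$.
Fano's inequality proves (a).

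\noindent\textit{(b) Attainment.}
Use a stratified design with $J=\lfloor K_n\rfloor$ and $x_1,\ldots,x_J$ independent and uniform on $[-1,1]^p$.
Condition \eqref{eq:sep} and the matrix $G_1$ depend only on the first covariate.
By part (i) of the preceding proof, \eqref{eq:sep} holds with probability tending to one.
Fix values of the first covariate for which it holds.

For true support $S$ and an alternative $S'$, the coefficients in \eqref{eq:f} are $d_0=0$ and
\[
d_l=\rho\,\frac{n_l}n\bigl(e^{\beta_{S'}^\top x_l}-e^{\beta_S^\top x_l}\bigr),
\qquad l=1,\ldots,J.
\]
Write $\mathbf d=(d_1,\ldots,d_J)^\top$.
On the event of Lemma~\ref{lem:lik}, the likelihood at $S'$ can be as large as that at $S$ only if
\begin{equation}
\mathbf d^\top G_1\mathbf d\le R^2,
\qquad
R=CJ\sqrt{(\log n)/n}.
\label{eq:confuse}
\end{equation}
This condition depends on the design but not on the epidemic.

Distinct sets $S,S'$ of equal size differ in some coordinate $k\ne1$.
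Condition on all covariates except the $k$th.
Each $d_l$ is then a monotone function of $x_{lk}$ whose derivative has absolute value at least $c/(Js)$.
Hence $\mathbf d$ has density at most $(CJs)^J$.
The ellipsoid \eqref{eq:confuse} has volume at most $(2R)^J(\det G_1)^{-1/2}$.
Also $2^s\le\binom ps\le e^{H_n}$, so $\log s=O(\log\log n)$.
By Lemma~\ref{lem:exp}, the probability of \eqref{eq:confuse} is at most
\[
\exp\bigl\{-\tfrac12J\log n+\tfrac12J^2\log J+O(J^2+J\log\log n)\bigr\}=e^{-(1+o(1))H_n}.
\]

There are at most $e^{(1-\delta)H_n}$ alternatives $S'$.
The expected fraction of supports $S$ for which some $S'\ne S$ satisfies \eqref{eq:confuse} is therefore $o(1)$.
Fix a design for which this fraction is at most its expectation.
For that design, maximum likelihood errs with probability at most $o(1)+2/n$.
\end{proof}

\subsection*{The categorical covariate}
\subsubsection*{Proof of Theorem~\ref{thm:factor}}
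\begin{proof}
\noindent\textit{(a) Above the threshold.}
Let $d=\lceil(1+\delta/2)K_n\rceil$, and let $n_l$ be the size of level $l$.
Let $\Pi$ be the orthogonal projection onto
\[
\Bigl\{v\in\mathbb R^p:\ \sum_{l=1}^pn_lv_lu_l^k=0\text{ for }0\le k<d\Bigr\}.
\]
Its trace is at least $p-d\ge cp$, so its largest diagonal entry $\Pi_{aa}$ is at least $c$.
Let $v$ be column $a$ of $\Pi$ divided by $\Pi_{aa}$.
Then
\[
v_a=1,
\qquad
|v_l|\le\frac{\sqrt{\Pi_{ll}\Pi_{aa}}}{\Pi_{aa}}\le1,
\qquad
\|v\|_2^2=\frac1{\Pi_{aa}}\le C.
\]
Set $\beta_a=0$ and $\beta_a'=\log2$.
For $l\ne a$, set $\beta_l=\log3$ and $\beta_l'=\log(3+v_l)$.
Both vectors belong to $\mathcal F$, and their supports differ.
Since $e^{\beta_l'}-e^{\beta_l}=v_l$ for every $l$, their first $d$ moments agree.
Using $n_l\le2n/p$, Lemma~\ref{lem:kl} and \eqref{eq:tail} give $\KL(P_\beta,P_{\beta'})\le C/p+o(1)\to0$.
Pinsker's inequality proves (a).

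\noindent\textit{(b) Below the threshold.}
The design is stratified with $J=p$.
It satisfies \eqref{eq:rip} because $\max_l|v_l|\ge\|v\|_1/p$.
Apply Lemma~\ref{lem:est} with $b_n=\log2$.

\noindent\textit{(c) Observed infectors.}
Let $I_l(t)$ be the number infectious at level $l$, and let $A_l$ be the number of infections that level $l$ causes in $[0,T_0]$.
The compensator of $A_l$ is $e^{\beta_l}U_l$, where
\[
U_l=\frac\rho n\int_0^{T_0}I_l(t)\sum_je^{\alpha^\top X_j}Y_j(t)\dif t\le\frac{Cn}p
\]
is observable because $\psi$ is known.

By \eqref{eq:sellke} and \eqref{eq:sir}, everyone with $Q_j\le e^{-2B}T_0/2$ is infectious throughout $(T_0/2,T_0]$.
Everyone whose $Q_j$ exceeds a sufficiently large constant remains susceptible until $T$.
Binomial tail bounds therefore give $\min_lU_l\ge cn/p$ with probability at least $1-(p+1)e^{-cn/p}$.

The variable $A_l-e^{\beta_l}U_l$ is the terminal value of a martingale with unit jumps and predictable variation at most $Cn/p$.
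For each fixed $\epsilon\in(0,1)$, Bernstein's inequality for martingales gives
\[
\Pr\bigl(|A_l-e^{\beta_l}U_l|>\epsilon n/p\bigr)\le2e^{-c\epsilon^2n/p}.
\]
Since $p\log p=o(n)$, a union bound shows that $\max_l|A_l/U_l-e^{\beta_l}|\to0$ in probability, uniformly over $\mathcal F$.
Every nonzero $\beta_l$ has $|e^{\beta_l}-1|\ge1/2$.
Hence the rule $\{l:|A_l/U_l-1|>1/4\}$ recovers $\supp\beta$ with probability tending to one.
\end{proof}

\end{document}
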